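# Speed Limits of Gradient Descent based Adversarial Training on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, adversarial training with a constant stepsize approaches the maximum margin classifier much faster than clean training, provided that the perturbation level lies just below the margin. We determine how large this speed-up can be when the level may change at every iteration. For $\ell_2$-norm perturbations with levels not exceeding the margin, we compute the smallest margin gap attainable in $T$ iterations on every separable dataset. It equals $(C+o(1))/\sqrt T$, where $C$ is an explicit function of the stepsize, the sample size and two entropies of the dual SVM solution, and a rule without tuning parameters attains it. For $\ell_q$-norm perturbations and unrestricted levels, no schedule that drives the clean loss to zero has directional error $o(1/\sqrt t)$, unless the support vectors satisfy a balance condition. A known horizon changes the answer. Under a nondegeneracy condition, a single iteration with an $\ell_2$ level slightly above the margin makes error $e^{-\Omega(T)}$ attainable. For norms with a different maximum margin direction, even that iteration is unnecessary.

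## 1 Introduction

Adversarial training is designed to make a classifier robust, but it also changes how quickly the classifier is found. On separable data, gradient descent with a constant stepsize approaches the maximum margin direction only at a logarithmic rate (Soudry et al., 2018). Li, Fang, Xu and Zhao (2019) showed that gradient descent based adversarial training (GDAT) with $\ell_2$-norm perturbation improves this to $\tilde O(1/\sqrt T)$. Their perturbation level stays fixed during training and is chosen from the horizon $T$, the margin, and a geometric constant of the support vectors.

In that result the perturbation level acts as an optimization parameter. Like a stepsize, it can be scheduled, and one might hope that a good schedule yields a much better rate. This suggests the following question.

> ***If the stepsize is fixed and only the perturbation level may vary, how fast can GDAT reach the maximum margin classifier, and which schedule is optimal?***

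**Main Contributions.** The answer depends on whether the level may exceed the margin and on whether the horizon is known.

- For $\ell_2$-norm perturbation with levels up to the margin, we find the optimal margin gap, norm growth and clean loss exponent, **with exact leading constants, on every separable dataset** (Theorem 1). One rule is optimal for all three: keep the loss-weighted mean margin of the adversarial examples equal to one.
- For every $q\in[1,\infty]$, a rule that knows neither the margin nor the horizon comes within $O(1/\sqrt T)$ of the maximum $\ell_q$-norm margin (Theorem 2).
- We prove a lower bound of order $t^{-1/2}$ along the trajectory. It covers every constant stepsize and **every schedule** that drives the clean loss to zero, including adaptive and unbounded ones (Theorem 3).
- At a known horizon, scheduling the level alone gives **exponential convergence** (Theorem 4). For $q=2$ this is impossible without exceeding the margin, and exceeding it once, by an arbitrarily small amount, is enough.

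**Paper Organization.** Section 2 sets up the algorithm and reviews earlier work. Section 3 states the results, Section 4 evaluates them on two datasets, and Section 5 discusses their limits. Proofs are in the appendices.

**Notations.** An unmarked norm is Euclidean, and $\bar\theta=\theta/\|\theta\|$. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The subdifferential of the $\ell_p$-norm is $\partial\|\theta\|_p=\{v:\|v\|_q\le1,\ \langle v,\theta\rangle=\|\theta\|_p\}$. The entropy of a probability vector is $H(\pi)=-\sum_i\pi_i\log\pi_i$.

## 2 Background

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be linearly separable with $\|x_i\|\le1$, and write $z_i=y_ix_i$. With the exponential loss and $\ell_q$-norm perturbation of level $c\ge0$, the empirical adversarial risk is
$$\mathcal L_c(\theta)=\frac1n\sum_{i=1}^n\exp\big(-\langle z_i,\theta\rangle+c\|\theta\|_p\big).$$
In particular, $\mathcal L_0$ is the clean risk.

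Let $\gamma=\gamma_q=\max_{\theta\ne0}\min_i\langle z_i,\theta\rangle/\|\theta\|_p$, and let $u=u_q$ be a maximizer with $\|u\|=1$. The support vectors are the $z_i$ that minimize $\langle z_i,u\rangle$. We write $\theta_\perp$ for the component of $\theta$ orthogonal to $u$. The unnormalized and normalized margin gaps are
$$E(\theta)=\gamma\|\theta\|_p-\min_i\langle z_i,\theta\rangle,\qquad \mathrm{gap}(\theta)=E(\theta)/\|\theta\|_p .$$

We study the algorithm of Li et al. (2019), including its initial clean step from the origin, but allow the level to vary.

> **Algorithm 1: GDAT with a perturbation schedule.**
> Set $\theta^1=\mu:=\frac1n\sum_iz_i$. For $t=1,2,\dots$:
> 1. Compute the probability vector $\pi^t_i\propto e^{-\langle z_i,\theta^t\rangle}$ and the mean $\bar z_t=\sum_i\pi_i^tz_i$.
> 2. Choose $c_t\ge0$ and any $v_t\in\partial\|\theta^t\|_p$. The signed adversarial examples are $z_i-c_tv_t$.
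> 3. Set $\theta^{t+1}=\theta^t+s_tg_t$, where $s_t=\eta\mathcal L_{c_t}(\theta^t)$ and $g_t=\bar z_t-c_tv_t$.

Step 3 is an ordinary gradient step with stepsize $\eta$ on the adversarial examples. We put $r_t=\|\theta^t\|$.

For $q=2$, Li et al. (2019) obtain the rate $\tilde O(\sqrt{n^{1+1/\alpha(\mathcal S)}/(\eta T)})$. Here $\alpha(\mathcal S)$ is the minimum, over unit vectors $\xi\perp u$, of the largest value of $\langle\xi,z_i\rangle$ on the support vectors, and it must be positive. Their theorem is stated for $1-\langle\bar\theta^T,u\rangle$, but their lemmas bound the distance $\|\bar\theta^T-u\|$ at this rate. We use this distance as the directional error. Charles et al. (2019) prove a comparable margin bound for the logistic loss. With other norms and a fixed level, GDAT converges at a logarithmic rate to a mixed-norm classifier. Feng and Paudice (2026) give the tight rate $\log\log t/\log t$ for $q=\infty$ and the logistic loss.

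Faster rates are known when the optimizer itself is changed. Normalized steps give $O(1/T)$ (Ji and Telgarsky, 2021). Wang et al. (2023) obtain up to $O(1/T^2)$ for the mixed-norm margin in adversarial training by adding acceleration. Wang, Min and Wu (2024) obtain an exponential rate for the $\ell_2$-norm margin by explicitly rescaling the weights. They also prove lower bounds for clean gradient descent and its normalized version, under a condition that ours in Theorem 3 generalizes.

Varying the perturbation level is common in practice (Ding et al., 2020; Liu et al., 2020). We know of no earlier bound that holds over all such schedules.

## 3 Theoretical Results

Let $m_t=\langle g_t,\theta^t\rangle$. This is the mean unnormalized margin of the adversarial examples, weighted by their losses.

**Lemma 1.** *For every $q$ and every level,*
$$s_t=\frac\eta n e^{H(\pi^t)-m_t},\qquad r_{t+1}^2=r_t^2+2s_tm_t+s_t^2\|g_t\|^2. \tag{1}$$
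*Hence $s_tm_t\le\frac\eta ne^{H(\pi^t)-1}\le\eta/e$, and the first inequality is an equality exactly when $m_t=1$.*

A weak attack makes the loss small, so the step is short. A strong attack removes the outward component of the step. Whatever the level, the first-order increase of $r_t^2$ is bounded. Growth faster than $\sqrt t$ can therefore come only from the second-order term $s_t^2\|g_t\|^2$. The results below determine when that term can be exploited.

### 3.1 Schedules for $\ell_2$-Norm Perturbation

Let $q=2$. By SVM duality, $\gamma$ is the minimum of $\|\sum_i\pi_iz_i\|$ over probability vectors $\pi$, and every minimizer satisfies $\sum_i\pi_iz_i=\gamma u$.

**Definition 1.** Let $\pi^\star$ be the minimizer of largest entropy, and set
$$H^\star=H(\pi^\star),\qquad h=H^\star+\log\max_i\pi_i^\star,\qquad V=\frac2ne^{H^\star-1}.$$

Thus $h$ is the Shannon entropy of $\pi^\star$ minus its min-entropy. It is positive unless $\pi^\star$ is uniform on its support.

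**A Common Potential.** Although the training objective changes with the level, one function decreases under all the schedules of interest. It is the logarithm of the total loss at the critical level, $F(\theta)=\log(n\mathcal L_\gamma(\theta))$. Write
$$a_t=\langle\bar z_t,\bar\theta^t\rangle,\qquad b_t=\|\bar z_t\|,\qquad Q_t=(b_t-c_t)(b_t-\gamma)+(\gamma+c_t)(b_t-a_t).$$
Call a schedule *admissible* if $0\le c_t\le\max\{\gamma,\,a_t-1/r_t\}$ for all $t$. This includes every schedule in $[0,\gamma]$. It implies $c_t\le b_t$, so both terms of $Q_t$ are nonnegative.

**Lemma 2.** *Let $\eta\le1/40$. Every admissible schedule satisfies $\mathcal L_\gamma(\theta^t)\le e^{1/2}$, $s_t\le1/24$, $r_t\ge\gamma/2$, and*
$$F(\theta^{t+1})\le F(\theta^t)-\tfrac12s_tQ_t,\qquad \log\mathcal L_0(\theta^{t+1})\le\log\mathcal L_0(\theta^t)-\tfrac12s_tb_t(b_t-c_t).$$

**Lemma 3.** *Let $\eta\le1/40$. As $T\to\infty$, uniformly over admissible schedules,*
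$$F(\theta^T)\to H^\star,\qquad\pi^T\to\pi^\star,\qquad E(\theta^T)\to h.$$

**The Optimal Schedule.** By Lemma 3, a schedule can affect the leading term of the margin gap only through $r_T$. Lemma 1 then suggests choosing $m_t=1$, that is,
$$c_t=\max\Big\{0,\ \frac{\langle\bar z_t,\theta^t\rangle-1}{\|\theta^t\|}\Big\}. \tag{2}$$

**Theorem 1 (Exact Speed Limit).** *Let $q=2$ and $\eta\le1/40$, and let $\mathcal S$ be any separable dataset. As $T\to\infty$, with extrema taken over all $c_1,\dots,c_{T-1}\in[0,\gamma]$,*
$$\max\|\theta^T\|=(1+o(1))\sqrt{V\eta T},\qquad \min\mathrm{gap}(\theta^T)=\frac{h+o(1)}{\sqrt{V\eta T}},$$
$$\min\log\mathcal L_0(\theta^T)=-(\gamma+o(1))\sqrt{V\eta T}.$$
*Rule (2) attains all three asymptotic values, with or without truncation at $\gamma$, and its levels are below $\gamma$ for all large $t$. It also satisfies*
$$\mathrm{gap}(\theta^t)\le(1+\log n)\sqrt{\frac{en}{\eta t}} \tag{3}$$
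*whenever the right-hand side is at most $\gamma$.*

The competing schedules may depend on the dataset and on $T$, whereas rule (2) uses only the current margins and norm. Since $\mathrm{gap}(\theta)\le\|\bar\theta-u\|$, the lower bound also applies to the directional error.

Bound (3) needs no assumption on the support vectors, and it has $\sqrt n$ in place of the factor $n^{(1+1/\alpha(\mathcal S))/2}$ of Li et al. The factor $\sqrt n$ is unavoidable, because adding non-support samples leaves $h$ and $H^\star$ unchanged. On the other hand, their idea of a constant level tuned to the horizon is almost optimal.

**Corollary 1.** *In the setting of Theorem 1, suppose $h>0$. For large $T$, the constant level $c=\gamma-2\sqrt{ne^{-H^\star}/(\eta T)}$ gives a margin gap at most $1.07$ times the minimum.*

### 3.2 Schedules for $\ell_q$-Norm Perturbation

Now let $q\in[1,\infty]$ be arbitrary, and put $G=1+\gamma\max_{\|v\|_q\le1}\|v\|$.

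**Margin Convergence.** The square-root speed-up is available in every norm. Choose the level that holds the adversarial risk at $1/(en)$ whenever this is possible:
$$c_t=\max\Big\{0,\ \frac{-\log(en\mathcal L_0(\theta^t))}{\|\theta^t\|_p}\Big\}. \tag{4}$$

**Theorem 2.** *Let $\eta\le G^{-2}$ and $\epsilon_T=\|u\|_p^{-1}\sqrt{2en(2+\log n)/(\eta T)}$. If $\epsilon_T<\gamma$, then under rule (4),*
$$\min_{t\le T}\big\{\mathrm{gap}(\theta^t)+1/\|\theta^t\|_p\big\}\le\epsilon_T .$$

The benchmark here is the maximum $\ell_q$-norm margin itself, and $\|u\|_p\ge1$ when $q\ge2$. The proof is a perceptron argument with a moving margin target, in the spirit of Gentile (2001) and Charles et al. (2019).

**A Limit for Arbitrary Schedules.** We next drop the restrictions on the stepsize and the levels. Let $\mu_{\rm SV}$ be the unweighted mean of the support vectors, and define
$$\beta=\min\big\{\|(\mu_{\rm SV}-cv)_\perp\|:\ 0\le c\le\gamma,\ v\in\partial\|u\|_p\big\}.$$
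For $q=2$ this is $\|\mu_{\rm SV}-\gamma u\|$. It is then positive whenever $h>0$, since $\beta=0$ would make $\pi^\star$ uniform on the support vectors.

**Theorem 3 (Anytime Speed Limit).** *For every $q\in[1,\infty]$, every $\eta>0$, and every sequence of levels $c_t\ge0$ for which $\mathcal L_0(\theta^t)\to0$,*
$$\limsup_{t\to\infty}\sqrt t\,\|\bar\theta^t-u\|\ \ge\ \min\Big\{\frac14,\ \frac\beta{\sqrt{2\eta}}\Big\}.$$

The reason is that the second-order term in (1) helps only if the direction moves substantially between iterations. A trajectory that is always accurate cannot move that much.

**Exponential Convergence at a Known Horizon.** A schedule that is judged only at time $T$ can afford to oscillate beforehand. Let $D(\theta)$ be the distance from $\theta$ to the ray $\{\lambda u:\lambda\ge0\}$.

**Definition 2.** The dataset is *$\alpha$-sharp*, for $\alpha>0$, if $E(\theta)\ge\alpha D(\theta)$ for all $\theta$.

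For $q=2$, the assumption of Li et al. gives sharpness with $\alpha=\min\{\alpha(\mathcal S),\gamma\}$, because $\min_i\langle z_i,\theta\rangle\le\gamma\langle u,\theta\rangle-\alpha(\mathcal S)\|\theta_\perp\|$. For $q\in\{1,\infty\}$, every dataset with a unique $u$ is sharp. Indeed, $E$ is then a maximum of finitely many linear forms, and by Hoffman (1952) the distance to $\{E\le0\}$ is at most a constant times $E$.

Given thresholds $\omega_t$, consider the rule
$$c_t=\frac1{\|\theta^t\|_p}\log\frac{\sigma_t}{\eta\mathcal L_0(\theta^t)},\qquad 
\sigma_t=\begin{cases}6E(\theta^t)/\alpha^2&\text{if }E(\theta^t)<\omega_t\quad\text{(long step)},\\ E(\theta^t)/(2G^2)&\text{otherwise}\quad\text{(short step)}.\end{cases} \tag{5}$$
This choice of level makes $s_t=\sigma_t$.

**Theorem 4 (Exponential Speed-up).** *Let $\mathcal S$ be $\alpha$-sharp, $\eta\le\min\{1/40,G^{-2}\}$ and $\varepsilon>0$. Assume that either (a) $q=2$ and $h>0$, or (b) $u_q\ne u_2$. There are constants $W,\delta>0$ and a finite initial schedule, all independent of $T$, after which rule (5) has the following properties.*

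1. *If $\omega_t=\delta r_t$ for $t<T/2$ and $\omega_t=W$ afterwards, then*
$$\|\bar\theta^T-u\|\le e^{-\Omega(T)},\qquad\mathcal L_0(\theta^T)\le\exp(-e^{\Omega(T)}).$$
2. *If $\omega_t=W$ throughout, then $\mathcal L_0(\theta^t)\to0$ and*
$$\limsup_{t\to\infty}\sqrt t\,\|\bar\theta^t-u\|\le80(G/\alpha)^5.$$

*All levels lie in $[0,\gamma)$, with one exception in case (a): the last level of the initial schedule, which is at most $\gamma+\varepsilon$.*

In case (a), Theorem 1 shows that the exceptional level must exceed $\gamma$. One such iteration therefore separates $\Theta(T^{-1/2})$ from $e^{-\Omega(T)}$. Case (b) shows that the fixed-horizon limit of Theorem 1 is special to the Euclidean norm.

When $\beta>0$, part 2 and Theorem 3 show that the optimal anytime exponent over all schedules is exactly $1/2$. The constant in part 2 depends on neither $n$ nor $\eta$.

The short steps in (5) are Polyak steps for a sharp function (Polyak, 1969). Norm growth through nearly tangential steps is familiar from scale-invariant models (Arora, Li and Lyu, 2019). The distinction between anytime and fixed-horizon rates parallels the one raised for stepsize schedules by Kornowski and Shamir (2024).

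## 4 Examples

**$\ell_2$-Norm Perturbation.** Take $z_1=(\frac12,-\frac14)$, $z_2=(\frac12,\frac12)$, and $z_3=\dots=z_n=(1,0)$. Then $u=(1,0)$, $\gamma=\frac12$, $\pi^\star=(\frac23,\frac13,0,\dots,0)$ and $h=\frac13\log2$. With levels at most $\frac12$, the best margin gap is asymptotic to $C\sqrt{n/(\eta T)}$ with $C\approx0.196$. The dataset is $\frac14$-sharp, so one level above $\frac12$ permits a gap of $e^{-\Omega(T)}$. Since $\beta=\frac18$, no schedule with vanishing clean loss has directional error $o(t^{-1/2})$.

**$\ell_\infty$-Norm Perturbation.** In $\mathbb R^4$, take $z_i=\frac1{i+1}e_i+\frac1{10}e_4$ for $i=1,2,3$. The unique maximum margin direction is proportional to $(2,3,4,0)$. It differs from $u_2$, whose last coordinate is positive. The vectors $(\frac12,\frac13,\frac14)$, $(1,1,1)$ and $(2,3,4)$ are linearly independent, so $\beta>0$. Both Theorem 3 and Theorem 4(b) apply.

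## 5 Discussions

Theorem 4 describes what scheduling can achieve and is not a practical recommendation. Rule (5) uses $\gamma$ and $\alpha$, and its initial schedule depends on the dataset. Rules (2) and (4) need no such knowledge. It remains open whether an equally simple rule converges exponentially fast.

The optimal constant in Theorem 3 is also open. All our results concern the exponential loss. Near the critical level the adversarial margins of the support vectors stay bounded, so we expect the constants for other losses to depend on more than their tails.

## References

- Arora, Li and Lyu (2019). Theoretical analysis of auto rate-tuning by batch normalization. ICLR.
- Charles, Rajput, Wright and Papailiopoulos (2019). Convergence and margin of adversarial training on separable data. arXiv:1905.09209.
- Ding, Sharma, Lui and Huang (2020). MMA training: direct input space margin maximization through adversarial training. ICLR.
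- Feng and Paudice (2026). Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457.
- Gentile (2001). A new approximate maximal margin classification algorithm. JMLR 2.
- Hoffman (1952). On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49.
- Ji and Telgarsky (2021). Characterizing the implicit bias via a primal-dual analysis. ALT.
- Kornowski and Shamir (2024). Open problem: anytime convergence rate of gradient descent. COLT.
- Li, Fang, Xu and Zhao (2019). Inductive bias of gradient descent based adversarial training on separable data. arXiv:1906.02931.
- Liu, Salzmann, Lin, Tomioka and Süsstrunk (2020). On the loss landscape of adversarial training: identifying challenges and how to overcome them. arXiv:2006.08403.
- Polyak (1969). Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. 9.
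- Soudry, Hoffer, Nacson, Gunasekar and Srebro (2018). The implicit bias of gradient descent on separable data. JMLR 19.
- Wang, Hu, Gentile, Muthukumar and Abernethy (2023). Faster margin maximization rates for generic and adversarially robust optimization methods. arXiv:2305.17544.
- Wang, Min and Wu (2024). Achieving margin maximization exponentially fast via progressive norm rescaling. ICML.

## Appendix A: Proofs of Lemma 1 and of Section 3.1

We omit the index $t$ within a single iteration. The use of $\pi^t$ as a dual variable follows Ji and Telgarsky (2021), whose analysis bounds $F$ when $c_t\equiv0$.

**Proof of Lemma 1.** We have
$$\log\pi_i=-\langle z_i,\theta\rangle-\log(n\mathcal L_0(\theta)). \tag{6}$$
Averaging under $\pi$ gives, for every $c$,
$$\log(n\mathcal L_c(\theta))=H(\pi)-\langle\bar z,\theta\rangle+c\|\theta\|_p. \tag{7}$$
This is the first identity in (1). The second follows by expanding the square. Finally, $me^{-m}\le e^{-1}$ with equality only at $m=1$, and $H(\pi)\le\log n$. ∎

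We will also use Hoeffding's lemma in the form
$$\log\mathcal L_0(\theta+w)\le\log\mathcal L_0(\theta)-\langle\bar z,w\rangle+\tfrac12\|w\|^2, \tag{8}$$
where $\bar z$ is evaluated at $\theta$.

**Proof of Lemma 2.** We maintain the hypotheses $\mathcal L_\gamma(\theta^t)\le e^{1/2}$ and $\log\mathcal L_0(\theta^t)\le-\|\mu\|^2/2$ by induction. They hold at $t=1$ by (8) at the origin, because $\gamma\|\mu\|-\|\mu\|^2/2\le1/2$.

Assume them at time $t$. Jensen's inequality gives $\log\mathcal L_0(\theta)\ge-\|\mu\|r$, so $r\ge\|\mu\|/2\ge\gamma/2$. If $c\le\gamma$, then $s\le\eta e^{1/2}\le1/24$. Otherwise admissibility gives $m\ge1$, and $s\le\eta/e$ by (1).

*The clean risk.* Since $c\le b$, we have $\|g\|^2=b^2-2ac+c^2\le2\langle\bar z,g\rangle$. Also $\langle\bar z,g\rangle=b^2-ac\ge b(b-c)$. By (8), $\log\mathcal L_0$ decreases by at least $s(1-s)\langle\bar z,g\rangle\ge sb(b-c)/2$.

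*A variance bound.* Write $Q=A+B$, with $A=(b-c)(b-\gamma)$ and $B=(\gamma+c)(b-a)$. Let $X=\langle z_i,g\rangle$ with $i\sim\pi$, and let $\zeta=\bar z/b$. Decompose
$$g=(b-c)u+(b-c)(\zeta-u)+c(\zeta-\bar\theta).$$
The variable $\langle z_i,u\rangle-\gamma$ lies in $[0,1]$ and has mean at most $b-\gamma$, so its variance is at most $b-\gamma$. Moreover,
$$\|\zeta-u\|^2\le2(b-\gamma)/b,\qquad\|\zeta-\bar\theta\|^2=2(b-a)/b.$$
Since $0\le c\le b\le1$, the three corresponding terms of $X$ have standard deviations at most $\sqrt A$, $\sqrt{2A}$ and $\sqrt{2B}$. Hence $\operatorname{Var}X\le((1+\sqrt2)^2+2)Q\le8Q$.

We have $|s(X-\mathbb EX)|\le1$, and $e^y\le1+y+y^2$ on $[-1,1]$. Therefore
$$\log\mathcal L_0(\theta+sg)-\log\mathcal L_0(\theta)=\log\mathbb Ee^{-sX}\le-s\langle\bar z,g\rangle+8s^2Q. \tag{9}$$

*The norm.* We claim that
$$\|\theta+sg\|\le r+s\langle\bar\theta,g\rangle+s^2b(b-a)/r. \tag{10}$$
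If $a\ge c$, this follows from $\|\theta+sg\|^2=(r+s(a-c))^2+s^2(b^2-a^2)$ and $b^2-a^2\le2b(b-a)$. If $a<c$, use $\|\theta+sg\|\le r+s\langle\bar\theta,g\rangle+s^2\|g\|^2/(2r)$ together with $\|g\|^2=b^2-a^2+(c-a)^2\le2b(b-a)$.

Next, $b(b-a)\le2Q$. If $\gamma+c\ge b$, the term $B$ alone suffices. Otherwise $A\ge b(b-\gamma-c)\ge\frac12(b-a)(b-\gamma-c)$, and adding $B$ gives the bound.

*The potential.* Direct expansion gives $\langle\bar z-\gamma\bar\theta,g\rangle=Q$. Add $\gamma$ times (10) to (9) and use $\gamma/r\le2$:
$$F(\theta+sg)-F(\theta)\le-sQ+12s^2Q\le-sQ/2.$$
Neither risk increases, so the induction continues. ∎

**Proof of Lemma 3.** Averaging (6) under $\pi^\star$, and maximizing it over $i$, give respectively
$$F(\theta)-H^\star=\mathrm{KL}(\pi^\star\|\pi)+\gamma\big(r-\langle u,\theta\rangle\big),\qquad E(\theta)=F(\theta)+\log\max_i\pi_i. \tag{11}$$
Thus $F\ge H^\star\ge0$. By Pinsker's inequality, it suffices to prove that $F(\theta^T)\to H^\star$ uniformly. Lemma 2 also gives
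$$\sum_ts_tQ_t\le2\log n+1. \tag{12}$$

Fix $\varepsilon>0$. By compactness of the simplex, there is $\kappa>0$ such that $\|\sum_i\pi_iz_i\|\le\gamma+\kappa$ implies $H(\pi)\le H^\star+\varepsilon$. Suppose $F(\theta^T)>H^\star+2\varepsilon$. By monotonicity, the same holds at every $t\le T$. Identity (7) gives
$$F(\theta^t)=H(\pi^t)+r_t(\gamma-a_t)\le H(\pi^t)+r_t(b_t-a_t).$$
So at each such $t$, either $b_t-\gamma>\kappa$ or $r_t(b_t-a_t)>\varepsilon$.

In the first case, admissibility gives $b_t-c_t\ge\min\{\kappa,1/r_t\}$, so $Q_t\ge\kappa\min\{\kappa,1/r_t\}$. In the second case, $Q_t\ge\gamma\varepsilon/r_t$. Since $r_t\ge\gamma/2$, both cases give $Q_t\ge\kappa'/r_t$, with $\kappa'>0$ independent of the schedule.

By (12), $\sum_{t<T}s_t/r_t\le K:=(2\log n+1)/\kappa'$. Since $r_1\le1$ and $r_{t+1}\le r_t(1+2s_t/r_t)$, we get $r_t\le R:=e^{2K}$ for $t\le T$. Then $s_t\ge\eta e^{-R}$, which forces $T-1\le KRe^R/\eta$. For every larger $T$, all admissible schedules therefore have $F(\theta^T)\le H^\star+2\varepsilon$. ∎

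**Proof of Theorem 1.** By Lemma 3, uniformly over admissible schedules,
$$\mathrm{gap}(\theta^T)=\frac{h+o(1)}{r_T},\qquad\log\mathcal L_0(\theta^T)=-\gamma r_T+O(1).$$
The asymptotic claims thus reduce to those about $r_T$.

*Upper bound on $r_T$.* If $c\le\gamma$, then
$$\|\bar z-\gamma\bar\theta\|^2=(b-\gamma)^2+2\gamma(b-a)\le2Q,\qquad s(\gamma-c)\le\eta e^{1/2}(\gamma-c)e^{-(\gamma-c)r}\le\eta/r.$$
Hence $s^2\|g\|^2\le4s^2Q+2\eta^2/r^2\le sQ+2\eta^2/r^2$.

Let $k\le T$ be the last time with $r_k\le T^{1/4}$. If $k=T$, there is nothing to prove. Otherwise $r_{k+1}\le T^{1/4}+1$. Sum (1) from $k+1$ to $T-1$, and use Lemma 1 and (12):
$$r_T^2\le(T^{1/4}+1)^2+\frac{2\eta}n\sum_{t<T}e^{H(\pi^t)-1}+2\log n+1+2\eta^2\sqrt T.$$
By Lemma 3, the right-hand side is $(1+o(1))V\eta T$, uniformly over schedules.

*Bound (3).* Rule (2), truncated or not, is admissible and satisfies $b_t-c_t\ge\min\{\gamma,1/r_t\}$. It also satisfies $s_t\ge\eta/(en)$. Indeed, either $m_t\le1$, or the truncation is active and $s_t=\eta e^{F(\theta^t)}/n\ge\eta/n$.

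Let $Y_t=1-\log\mathcal L_0(\theta^t)$. Then $Y_t\ge1$, and $Y_t\ge\gamma r_t$ because $\mathcal L_\gamma(\theta^t)\le e^{1/2}$. So $b_t(b_t-c_t)\ge\gamma^2/Y_t$, and Lemma 2 yields $Y_{t+1}^2\ge Y_t^2+\gamma^2\eta/(en)$. Thus $Y_t\ge\gamma\sqrt{\eta t/(en)}$.

Every sample has $\langle z_i,\theta^t\rangle\ge Y_t-1-\log n$, which is nonnegative when the right-hand side of (3) is at most $\gamma$. Dividing by $r_t\le Y_t/\gamma$ gives $\mathrm{gap}(\theta^t)\le\gamma(1+\log n)/Y_t$, and (3) follows.

*Attainment.* We have $r_t\ge Y_t-1\to\infty$, and $r_t(a_t-\gamma)=H(\pi^t)-F(\theta^t)\to0$. So for large $t$ the rule selects $c_t=\gamma-(1+o(1))/r_t\in(0,\gamma)$, and $m_t=1$. Lemma 1 gives $r_{t+1}^2\ge r_t^2+(1+o(1))V\eta$. This matches the upper bound, whose proof also covers the untruncated rule because $k\to\infty$ as $T\to\infty$. ∎

**Proof of Corollary 1.** Put $\Lambda=\eta e^{H^\star}/n=eV\eta/2$, $\varepsilon=\gamma-c=2/\sqrt{\Lambda T}$ and $\nu_t=\langle u,\theta^t\rangle$. For large $T$ we have $\varepsilon\le\gamma$, so (11) gives
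$$s_t=\tfrac\eta ne^{F(\theta^t)-\varepsilon r_t}\ge\Lambda e^{-\varepsilon\nu_t}.$$
Also $\nu_{t+1}-\nu_t\ge\varepsilon s_t$. Therefore $e^{\varepsilon\nu_{t+1}}\ge e^{\varepsilon\nu_t}+\Lambda\varepsilon^2$, and
$$r_T\ge\nu_T\ge\frac{\log5-o(1)}{\varepsilon}=\Big(\frac{\log5}2\sqrt{\frac e2}-o(1)\Big)\sqrt{V\eta T}.$$
The constant exceeds $0.938>1/1.07$. Lemma 3 completes the proof. ∎

## Appendix B: Proofs for Section 3.2

**Proof of Theorem 2.** If $c_t>0$, then $n\mathcal L_{c_t}(\theta^t)=1/e$. So every sample has $\langle z_i,\theta^t\rangle\ge c_t\|\theta^t\|_p+1$, that is,
$$\mathrm{gap}(\theta^t)+1/\|\theta^t\|_p\le\gamma-c_t. \tag{13}$$
Thus at all times $c_t<\gamma$, $\|g_t\|\le G$ and $\langle g_t,u\rangle\ge(\gamma-c_t)\|u\|_p$. In particular, the iterates never vanish.

We have $\mathcal L_0(\theta^t)\le1$ by induction. A step with $c_t=0$ has $s_t\le1$ and decreases $\mathcal L_0$ by (8). A step with $c_t>0$ starts from $\mathcal L_0\le1/(en)$ and has length at most one, so it multiplies $\mathcal L_0$ by at most $e$.

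It follows that $\eta/(en)\le s_t\le\eta$. Hence $s_t\|g_t\|^2\le1$ and, by (1), $m_t\le1+\log n$.

Let $\tau=\sum_{t\le T}s_t\ge\eta T/(en)$. Since $\epsilon_T<\gamma$ and $\gamma\|u\|_p\le1$, we have $\tau\ge1$. By (1), $r_{T+1}^2\le1+(3+2\log n)\tau\le(4+2\log n)\tau$. On the other hand,
$$r_{T+1}\ge\langle\theta^{T+1},u\rangle\ge\tau\|u\|_p\min_{t\le T}(\gamma-c_t).$$
So some $t\le T$ has $\gamma-c_t\le\epsilon_T<\gamma$. That level is positive, and (13) applies. ∎

**Proof of Theorem 3.** Suppose that $\|\bar\theta^t-u\|\le\varepsilon/\sqrt t$ for all large $t$, where $0<\varepsilon<\min\{1/4,\beta/\sqrt{2\eta}\}$. Since $\mathcal L_0(\theta^t)\to0$, we have $r_t\to\infty$.

*The norm grows slowly.* For large $t$, the angle $\phi_t$ between $\theta^t$ and $\theta^{t+1}$ is acute, with $\sin^2\phi_t\le1/(4t)$. By Lemma 1,
$$0<r_{t+1}\cos\phi_t=r_t+\frac{s_tm_t}{r_t}\le r_t+\frac\eta{er_t}. \tag{14}$$
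Squaring gives $(1-\frac1{4t})r_{t+1}^2\le r_t^2+\eta$ for large $t$. Hence $U_t=r_t^2-2\eta t$ satisfies $(1-\frac1{4t})U_{t+1}\le U_t$, and so $r_t^2\le2\eta t+O(t^{1/4})$. Consequently,
$$\|\theta_\perp^t\|\le r_t\|\bar\theta^t-u\|\le\varepsilon\sqrt{2\eta}+o(1). \tag{15}$$

*The weights stay close to uniform on the support vectors.* Since $\theta^t_\perp$ is bounded and $\langle\theta^t,u\rangle\to\infty$, the weights of the other samples tend to zero. Thus $\bar z_t=M(\theta_\perp^t)+o(1)$, where $M(w)$ is the mean of the support vectors under weights proportional to $e^{-\langle z_i,w\rangle}$. The Jacobian of $M$ is minus a covariance matrix, of norm at most one. Therefore $\|\bar z_t-\mu_{\rm SV}\|\le\varepsilon\sqrt{2\eta}+o(1)$.

*The levels satisfy $\limsup c_t\le\gamma$.* We have $m_t/\|\theta^t\|_p=\gamma-c_t+o(1)$. If $\limsup c_t>\gamma$, then $m_t\le-\kappa r_t$ infinitely often, for some $\kappa>0$. At those times (1) gives $s_tm_t\le-\frac\eta n\kappa r_te^{\kappa r_t}$. This is eventually below $-r_t^2$, contradicting (14).

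*The iterates drift sideways.* The set $\{(\mu_{\rm SV}-cv)_\perp:0\le c\le\gamma,\ v\in\partial\|u\|_p\}$ is compact and convex, at distance $\beta$ from the origin. So some unit vector $\xi\perp u$ has inner product at least $\beta$ with all its points. Every limit point of $v_t$ lies in $\partial\|u\|_p$. The previous two steps now give
$$\liminf_t\langle\xi,g_t\rangle\ge\beta-\varepsilon\sqrt{2\eta}>0.$$
The vectors $g_t$ are bounded and $r_t\to\infty$, so $\sum_ts_t=\infty$. Then $\langle\xi,\theta^t\rangle\to\infty$, which contradicts (15). ∎

The proof of Theorem 4 uses two lemmas, both under its hypotheses. The function $E$ is $G$-Lipschitz and vanishes on the ray through $u$, so $\alpha D\le E\le GD$. Put $\chi=G/\alpha\ge1$. Fix $\delta_0\in(0,1)$ such that $3G\delta_0\|\theta\|\le\gamma\|\theta\|_p$ for all $\theta$. For a constant $D_0$, call $\theta$ *good* if
$$D_0\le D(\theta)\le\delta_0\|\theta\|.$$
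At a good point, $\langle\theta,u\rangle>0$, $D=\|\theta_\perp\|$ and $E\le GD\le\gamma\|\theta\|_p/3$.

**Lemma 4.** *Let $D_0$ be sufficiently large. From a good point, either step in (5) uses a level in $[0,\gamma)$. The new norm $r'$ and distance $D'$ satisfy $r'^2\ge r^2+D^2/(32\chi^4)$ and*
$$\tfrac12D\le D'\le\Big(1-\frac1{4\chi^2}\Big)^{1/2}D\quad\text{(short step)},\qquad 2D\le D'\le7\chi^2D\quad\text{(long step)}.$$

*Proof.* Let $\lambda=\log(ns/\eta)$. Both $s$ and $E$ lie between fixed positive multiples of $D$. For large $D_0$ we therefore have
$$\log n\le\lambda\le\min\{E/4,\ \alpha^2s/16\}.$$
Since $e^E\le n\mathcal L_\gamma(\theta)\le ne^E$,
$$(\gamma-c)\|\theta\|_p=\log(n\mathcal L_\gamma(\theta))-\lambda\in[3E/4,\,E].$$
Thus $c\in[2\gamma/3,\gamma)$ and $\|g\|\le G$. By (1), $m=H(\pi)-\lambda\in[-\lambda,0]$.

Let $P=\theta-\theta_\perp$. Then $\gamma\|P\|_p\ge\gamma\|\theta\|_p-GD\ge\frac23\gamma\|\theta\|_p$. So $\langle g,P\rangle\ge(\gamma-c)\|P\|_p\ge E/2$, and
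$$\langle g,\theta_\perp\rangle=m-\langle g,P\rangle\le-E/2\le-\alpha D/2. \tag{16}$$
In particular $\|g\|\ge\alpha/2$. Since $s\ge\alpha D/(2G^2)$, identity (1) gives
$$r'^2-r^2\ge-2s\lambda+\alpha^2s^2/4\ge\alpha^2s^2/8\ge D^2/(32\chi^4).$$

For a short step, (16) gives $D'^2\le\|\theta_\perp+sg\|^2\le D^2-sE+s^2G^2=D^2-E^2/(4G^2)$. Also $D'\ge D-sG\ge D/2$.

For a long step, (16) gives $\langle\theta+sg,\theta_\perp/D\rangle\le D-\alpha s/2\le-2D$, so $D'\ge2D$. Also $D'\le D+sG\le7\chi^2D$. ∎

**Lemma 5.** *Let $D_0$ be sufficiently large. For every $R$, some finite schedule with levels as described in Theorem 4 reaches a good point of norm at least $R$.*

*Proof.* First consider clean steps ($c_t=0$) from any point with $\mathcal L_0\le1$. By (8), each decreases $\log\mathcal L_0$ by at least $s_t(1-s_t/2)\|\bar z_t\|^2$, and $\|\bar z_t\|\ge\gamma_2$. So $\mathcal L_0\to0$, $s_t\to0$ and $r_t\to\infty$. The same decrease is at least $(1-s_t/2)\gamma_2\|\theta^{t+1}-\theta^t\|$. Summing recovers the standard fact that the $\ell_2$-norm margin tends to $\gamma_2$, and hence $\bar\theta^t\to u_2$.

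*Case (b).* By Theorem 2 and sharpness, rule (4) reaches a point with $D\le\delta_0r$, $r\ge\max\{R,(D_0+1)/\delta_0\}$ and $\mathcal L_0<1/n$. If $D\ge D_0$, we are done. Otherwise take clean steps until $D\ge D_0$ for the first time, which must happen because $u_2\ne u$. These steps have length at most one. They keep all margins positive, so they increase the norm. The final point has $D\le D_0+1\le\delta_0r$ and is good.

*Case (a).* Take clean steps from $\theta^1$. By Lemma 3, for large $t$,
$$h/(2G)\le D(\theta^t)=\|\theta^t_\perp\|\le2h/\alpha.$$
We may assume $D_0>2h/\alpha$. Define a trial level $\tilde c_t$ by $\eta\mathcal L_{\tilde c_t}(\theta^t)=r_t^{3/2}$. Since $F(\theta^t)$ is bounded, $\gamma<\tilde c_t\le\gamma+O(r_t^{-1}\log r_t)$ for large $t$.

We claim that, for infinitely many $t$, a step from $\theta^t$ with the trial level would produce an orthogonal component longer than $D_0$. Otherwise $r_t^{3/2}\|(\bar z_t-\tilde c_t\bar\theta^t)_\perp\|\le2D_0$ for all large $t$. For some $\kappa>0$ and all large $t$, this implies
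$$\langle\bar z_t,\theta_\perp^t\rangle\ge\gamma\|\theta^t_\perp\|^2/r_t-O(r_t^{-3/2})\ge\kappa/r_t.$$
The clean iterates would then satisfy $\|\theta_\perp^{t+1}\|^2\ge\|\theta^t_\perp\|^2+2\kappa s_t/r_t$. But $\sum_ts_t/r_t=\infty$, because $r_{t+1}\le r_t(1+s_t/r_t)$ and $r_t\to\infty$. This contradicts the boundedness of $\theta_\perp^t$ and proves the claim.

At a sufficiently late such time, level $0$ produces an orthogonal component shorter than $D_0$. By continuity, some level in $(0,\tilde c_t)$ produces a point $\theta'$ with $\|\theta'_\perp\|=D_0$. This point satisfies
$$\langle\theta',u\rangle\ge\langle\theta^t,u\rangle-r_t^{3/2}(\tilde c_t-\gamma)\ge r_t-O(\sqrt{r_t}\log r_t).$$
If $t$ is large enough, then $\theta'$ is good, $\|\theta'\|\ge R$ and $\tilde c_t\le\gamma+\varepsilon$. ∎

**Proof of Theorem 4.** Fix $D_0$ large enough for both lemmas, and set $W=2GD_0$ and $\delta=\alpha\delta_0/(7\chi^2)$. Use Lemma 5 to reach, at a time $t_0$, a good point of norm at least $W/\delta$.

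*All later iterates are good.* While they are good, the norm increases by Lemma 4, so $W\le\omega_t\le\delta r_t$. A short step starts from $D\ge\omega_t/G\ge2D_0$ and ends with $D_0\le D'\le D$. A long step starts from $D<\omega_t/\alpha$ and ends with $D_0\le D'\le7\chi^2\omega_t/\alpha\le\delta_0r_t$. This proves the claim by induction.

It follows that all levels from time $t_0$ on lie in $[0,\gamma)$, and that
$$\mathcal L_0(\theta^t)\le\exp\big(-\tfrac23\gamma\|\theta^t\|_p\big). \tag{17}$$
Whenever $\omega_t=W$, Lemma 4 also gives
$$D(\theta^{t+1})\le\max\Big\{\Big(1-\frac1{4\chi^2}\Big)^{1/2}D(\theta^t),\ 14\chi^3D_0\Big\}. \tag{18}$$

*Part 1.* Consider the $k=\lceil T/2\rceil-t_0$ steps with $\omega_t=\delta r_t$. Each short step starts from $D\ge\delta r/G$, so it multiplies $r^2$ by at least $1+\delta^2/(32\chi^4G^2)$. If at least $k/3$ steps are short, the norm grows by a factor $e^{\Omega(k)}$. Otherwise $D$ grows by a factor of at least $2^{k/3}$, and $r\ge D$. In both cases $r_{\lceil T/2\rceil}\ge e^{\Omega(T)}$.

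Apply (18) to the remaining $\lfloor T/2\rfloor$ steps. Since the norm keeps increasing,
$$\frac{D(\theta^T)}{r_T}\le\max\Big\{\delta_0\Big(1-\frac1{4\chi^2}\Big)^{\lfloor T/2\rfloor/2},\ \frac{14\chi^3D_0}{r_{\lceil T/2\rceil}}\Big\}\le e^{-\Omega(T)}.$$
The two bounds follow from $\|\bar\theta-u\|\le2D(\theta)/\|\theta\|$ and (17).

*Part 2.* By (18), $D(\theta^t)\le14\chi^3D_0$ for all large $t$. By Lemma 4, $r_t^2\ge(t-t_0)D_0^2/(32\chi^4)$. The ratio $D(\theta^t)/r_t$ is the sine of the acute angle between $\theta^t$ and $u$, and it tends to zero, so it is asymptotic to $\|\bar\theta^t-u\|$. Therefore
$$\limsup_{t\to\infty}\sqrt t\,\|\bar\theta^t-u\|\le14\sqrt{32}\,\chi^5<80\chi^5,$$
and $\mathcal L_0(\theta^t)\to0$ by (17). ∎
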